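# The Critical Staleness Exponent: Stability of Asynchronous Cross-Silo Federated Learning on Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning servers commonly multiply an update that is $\tau$ versions old by $\alpha(\tau+1)^{-a}$, with $a=1/2$ by default. A larger exponent protects the global model, but it suppresses the data of slow clients. We ask how small $a$ can be when the number $m$ of clients is fixed, their speeds change arbitrarily, and $\alpha$ may be tuned to $m$ but not to the dimension or the speeds. We consider servers that add weighted model differences, least-squares losses with a common minimizer, and exact local gradients. The critical exponent is zero for two clients and positive for three or more, and it lies between $1-O(\log^2 m/m)$ and $1-2/m$. The lower bounds hold for FedCompass with its own scheduler. In particular, for a sufficiently large fixed number of clients, its default exponent allows exponential divergence however small $\alpha$ is. The proof shows that $N$ projections onto a fixed number of subspaces, even three, can reverse a vector while losing only a polynomially small part of its norm. This gives a quantitative form of the negative solution to the Amemiya–Ando problem.

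## 1 Introduction

In federated learning (FL), $m$ clients jointly minimize $F(w)=\sum_i p_iF_i(w)$, where $p_i>0$ and $\sum_ip_i=1$. In each round a client reads the global model, takes several local steps, and returns the difference $\Delta$ between its initial and final models. An asynchronous server does not wait for all clients. Its $t$-th aggregation applies a set $\mathcal S_t$ of finished rounds:

$$
w_t=w_{t-1}-\sum_{j\in\mathcal S_t}\omega_j\Delta_j,\qquad \omega_j=\alpha\,p_{i(j)}\,(\tau_j+1)^{-a}. \tag{1}
$$

Round $j$ belongs to client $i(j)$ and started from $x_j=w_{t-1-\tau_j}$. The integer $\tau_j\ge0$ is its staleness.

Li et al. (2024) identify the discount in (1) as a cause of drift away from slow clients. Their algorithm, FedCompass, uses the small size of a cross-silo federation to profile the clients and group their arrivals. It is meant to survive sudden speed changes, and it keeps the discount with $a=1/2$. This leaves open how much discounting a small federation needs. Delay-adaptive analyses use $a=1$. With only $m$ fixed losses, however, one might hope that a much milder discount suffices once $\alpha$ is small enough.

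In this paper, we show that fixing $m$ does permit a smaller exponent, but only by about $1/m$. The results concern least-squares losses with a common minimizer, so the instability comes from neither gradient noise nor conflicting objectives. The main contributions are:

- A convergence theorem for $a\ge1-2/m$ under arbitrary speed changes, with an admissible $\alpha$ that depends only on $m$ and the range of local step counts.
- A divergence theorem for FedCompass, valid for every $\alpha>0$ and every $a$ below a threshold. The threshold is positive for $m\ge3$ and is at least $1-O(\log^2m/m)$.
- Polynomial lower and upper bounds on the displacement of a product of projections onto $k\ge3$ subspaces, in unrestricted dimension.

## 2 Related Work

**Staleness in Asynchronous Learning.** Polynomial discounts were used in FedAsync (Xie et al., 2019), which mixes models, and in FedBuff (Nguyen et al., 2022), which adds differences as in (1). Koloskova et al. (2022) and Mishchenko et al. (2022) analyze step sizes inversely proportional to the delay. A recent preprint (arXiv:2612.47628) obtains delay-independent constant step sizes for workers that sample a common objective. For different client losses, Mahran et al. (2026) assume fixed speeds, and Erickson & Johansson (2026) use clipping and random assignment. Tyurin (2026) studies optimal time complexity when the losses share a minimizer. We know of no earlier result on how the necessary exponent depends on $m$.

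**Products of Projections.** Amemiya & Ando (1965) proved that products of finitely many orthogonal projections, in any order, converge weakly. Norm convergence holds for quasi-periodic orders (Sakai, 1995). It fails for five subspaces (Paszkiewicz, 2012) and for three (Kopecká & Müller, 2014; Kopecká & Paszkiewicz, 2017). These counterexamples move a vector far with little loss of norm, using very long products. Kirchheim et al. (2009) bound the displacement by constants that depend on the dimension. To our knowledge, it was not known that products of polynomial length suffice.

**Techniques.** Our starting example uses the folding of Ben-Tal & Nemirovski (2001). We also use Naimark dilation and the two-reflection rotation of Grover (1996). Our cost resembles quantum Las Vegas complexity (Belovs & Yolcu, 2023), and the alternation of powering and alphabet reduction is in the spirit of Dinur (2007). The final reduction to three projections uses the nested subspaces of Paszkiewicz and of Kopecká and Müller.

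## 3 Proposed Construction: Inverters

Suppose that a straggler reads $w$ and computes an update pointing toward the minimizer $0$. If the other clients meanwhile move the model to nearly $-w$, that update pushes the model away from $0$. The run diverges when this push exceeds the norm lost during the reversal. The discount weakens the push as the reversal takes longer. We therefore need reversals that are short, lose little norm, and use few clients.

### 3.1 Inverters: Reversal by Reflections

For a subspace $U$, let $P_U$ be its orthogonal projector and $R_U=I-2P_U$. An *inverter* consists of a finite-dimensional real Euclidean space, a unit vector $e$ (the *port*), a list of subspaces (the *letters*), and a word $U_1,\dots,U_N$ in these letters such that

$$
x_0=e,\qquad x_t=R_{U_t}x_{t-1},\qquad x_N=-e .
$$

Its *length* is $N$ and its *cost* is $\sum_t\|P_{U_t}x_{t-1}\|^2$. By Cauchy–Schwarz, the cost is at least $1/N$.

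**Proposition 1.** *There are absolute constants $C,k_0$ such that, for every $k\ge k_0$ and infinitely many $N$, some inverter has at most $k$ letters, length at most $N$, and cost at most $N^{-1+C\log^2k/k}$.*

The proof is in Appendix A. One inverter can execute the reflections of another, which multiplies their lengths and their costs. If the letters of the inner inverter are nearly orthogonal to its port, the $k$ outer letters can be selected through $\log_2k$ address bits. Creating this near-orthogonality is expensive, but composition preserves it. We therefore pay for it once in about $k/\log^2k$ compositions. This halves the number of letters at a small loss in the exponent, and the losses of repeated halvings are summable.

### 3.2 From Inverters to Products of Projections

Let $c_k(N)$ be the least constant such that

$$
\|x'-x\|^2\le c_k(N)\,\big(\|x\|^2-\|x'\|^2\big)
$$

whenever $x'$ is obtained from $x$ by at most $N$ orthogonal projections chosen among $k$ given ones, in any finite dimension.

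**Theorem 1.** *For every $k\ge3$, the exponent $\beta_k=\limsup_{N\to\infty}\log c_k(N)/\log N$ is positive. For an absolute constant $C$,*

$$
1-\frac{C\log^2k}{k}\le\beta_k\le1-\frac2{k+1}.
$$

The proof is in Appendix B. The link to FL is that many consecutive fresh rounds of one least-squares client approximate a projection.

## 4 Convergence Analysis

**Assumption 1.** *Least squares with a common minimizer.* $F_i(w)=\frac12\langle H_i(w-w^*),w-w^*\rangle$ with $0\preceq H_i\preceq LI$, in an arbitrary finite dimension.

**Assumption 2.** *Local training.* Round $j$ takes $Q_j\in[Q_{\min},Q_{\max}]$ exact gradient steps with learning rate $\eta\le1/L$, where $Q_{\min}\ge1$.

**Assumption 3.** *Continuous participation.* Each client always has one or two rounds that have started and have not yet been applied. Its rounds are applied in order.

Assumption 3 does not restrict the speeds. The second pending round accommodates the buffer in which FedCompass keeps late updates.

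**Theorem 2.** *For every $m\ge2$ there is $\alpha_m\in(0,1]$ with the following property. Under Assumptions 1–3, if $a\ge1-2/m$ and $0<\alpha\le\alpha_mQ_{\min}/Q_{\max}$, then (1) satisfies*

$$
\sup_t\|w_t-w^*\|\le\|w_0-w^*\|,\qquad \sum_j\omega_jF_{i(j)}(x_j)\le\frac{2\|w_0-w^*\|^2}{\eta}.
$$

*If the staleness has any finite bound, then $w_t$ converges to a common minimizer.*

In the next theorem, FedCompass means Algorithms 1–3 of Li et al. (2024), run indefinitely. Its speed record for a client is the time per step in that client's latest round.

**Theorem 3.** *For every $m\ge3$ there is $\bar a_m>0$, with $\bar a_m\ge1-C\log^2m/m$ for an absolute constant $C$, such that the following holds. Fix any $0\le a<\bar a_m$ and any $\alpha>0$. Fix also the weights $p_i$, the values $L,\eta,Q_{\min},Q_{\max}$ allowed above, and the latest-time factor $\lambda>1$. Then there are losses satisfying Assumption 1, an initial model, and time-varying speeds bounded above and away from zero, for which FedCompass with exact gradients has bounded staleness and*

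$$
\limsup_{t\to\infty}\|w_t-w^*\|^{1/t}>1 .
$$

FedCompass records staleness when an update arrives, whereas (1) counts it when the update is applied. Theorem 2 uses the latter count. The two counts agree in the runs constructed for Theorem 3.

Call $a\ge0$ *stable* if some $\alpha>0$ keeps (1) bounded for all problems and schedules satisfying Assumptions 1–3, with the other parameters fixed. Let $a^*(m)$ be the infimum of the stable exponents.

**Corollary 1.** *We have $a^*(2)=0$. For $m\ge3$, we have $a^*(m)>0$ and*

$$
1-\frac{C\log^2m}{m}\le a^*(m)\le1-\frac2m .
$$

Appendix C proves both theorems, and the corollary follows directly.

**Effect of the Number of Clients.** The default exponent $1/2$ is stable for up to four clients and unstable for every sufficiently large $m$. No exponent below $1$ serves federations of all sizes, even if $\alpha$ is retuned for each size.

**Worst-Case Divergence.** In Theorem 3, $m$ is fixed before $\alpha$, while the dimension and the speed ratio depend on $\alpha$. The schedules are adversarial and the constant $C$ is large, so the theorem does not predict failure in typical runs. It also does not conflict with the bound of Li et al. (2024), which assumes bounded gradients and grows with the maximum staleness.

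## 5 Conclusion

On least-squares problems with a common minimizer and arbitrary speed changes, the critical staleness exponent is $1-\widetilde\Theta(1/m)$. A polynomial discount is already necessary for three clients, and the FedCompass scheduler does not remove this need. Three questions remain open: the logarithmic gap, the smallest $m$ at which the exponent $1/2$ fails, and an analogue of Theorem 2 for general convex losses.

## References

- I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 1965.
- A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. Preprint, 2023.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- *Delay-independent constant stepsizes suffice for pure asynchronous SGD.* arXiv:2612.47628.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
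- S. Erickson and M. Johansson. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287, 2026.
- L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
- B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 2009.
- A. Koloskova, S. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.
- E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 2017.
- Z. Li et al. FedCompass: Efficient cross-silo federated learning on heterogeneous client devices using a computing power-aware scheduler. *ICLR*, 2024.
- A. Mahran, A. Maranjyan, and P. Richtárik. Rescaled asynchronous SGD. arXiv:2605.13434, 2026.
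- K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
- J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.
- A. Paszkiewicz. The Amemiya–Ando conjecture falls. Preprint, 2012.
- M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 1995.
- A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
- C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

## Appendix A: Detailed Construction of Inverters

### A.1 Notation and Basic Tools

We write $N_Y$ and $\kappa_Y$ for the length and cost of an inverter $Y$. Each letter is designated *internal* or *external*, and internal letters must be orthogonal to the port. The *overlap* is the largest value of $\|P_Ue\|$ over the letters $U$. All stated counts are upper bounds.

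**Two mirrors.** If two lines in a plane meet at angle $\pi/(2j)$, then $2j$ alternating reflections in them give $-I$.

**Substitution.** Let $Y$ have space $K$ and port $f$, and let $U$ be a subspace of another space $H$. Enlarge $H$ by the auxiliary space $U\otimes f^\perp$, identifying $U$ with $U\otimes f$. Replace each letter $C$ of $Y$ by $U\otimes C$. If $y_t$ is the trajectory of $Y$, then $x\in H$ follows the trajectory $(x-P_Ux)+P_Ux\otimes y_t$. The word therefore maps $x$ to $R_Ux$ at cost $\kappa_Y\|P_Ux\|^2$. Its internal letters lie in the auxiliary space. If $Y$ has overlap $\delta$, then $\|P_{U\otimes C}\,x\|\le\delta\|P_Ux\|$.

**Lemma 1.** *Let $U_1,\dots,U_k\subset H$, and let $s_b>0$ satisfy $\sum_bs_b^2\le1$. In a larger space there are isometries $u\mapsto s_bu+K_bu$, defined on $U_b$, with $K_bu\perp H$ and mutually orthogonal ranges $S_b$.*

*Proof of Lemma 1.* The quadratic form $\sum_b\|u_b\|^2-\|\sum_bs_bu_b\|^2$ on the direct sum $\bigoplus_bU_b$ is nonnegative. Regard its square root as a map into a copy of that sum orthogonal to $H$, and let $K_b$ be its restriction to $U_b$. ∎

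**Lemma 2.** *For each $\ell\ge1$ there is an inverter with $(2\ell+1)(\ell+1)$ letters, length $(\ell+1)^32^\ell$, and cost at most $3(\ell+1)^32^{-\ell}$.*

*Proof of Lemma 2.* Let $n=2^\ell$ and $\vartheta=\pi/n$. For $t\in[0,n]$, set $y_\ell(t)=t$ and $y_{j-1}=\min(y_j,2^j-y_j)$. In $\mathbb C^{\ell+1}$, viewed as a real space, let

$$
u(t)=(\ell+1)^{-1/2}\big(e^{\mathrm i\vartheta y_j(t)}\big)_{j=0}^{\ell}.
$$

Put $\sigma_{j,0}(z)=z$ and $\sigma_{j,1}(z)=e^{\mathrm i\vartheta2^j}\bar z$. We use the $2\ell+1$ orthogonal involutions

$$
v_0\mapsto e^{\mathrm i\vartheta}\bar v_0,\qquad (v_{j-1},v_j)\mapsto(\sigma_{j,b}v_j,\ \sigma_{j,b}v_{j-1})\quad(1\le j\le\ell,\ b\in\{0,1\}).
$$

Each has the form $R_U$.

Fix an integer $t<n$. There are bits $b_j$ such that $u_j=\sigma_{j,b_j}u_{j-1}$ throughout $[t,t+1]$. Pass to the coordinates $(\sigma_{j,b_j}\cdots\sigma_{1,b_1})^{-1}v_j$. All entries of $u$ then equal $u_0$, and the involutions $(j,b_j)$ become adjacent transpositions.

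Reflect coordinate $0$, apply the $\ell$ transpositions in order, and do this $\ell+1$ times. Every coordinate is reflected once. Since $y_0$ moves between $0$ and $1$, this sends $u(t)$ to $u(t+1)$. Every reflection used fixes $u(t+\frac12)$, so each step costs at most $\vartheta^2/4$.

Going from $u(0)$ to $u(n)$ negates the last coordinate of the constant vector. Concatenate $\ell+1$ copies, conjugated by signed coordinate permutations, to negate all coordinates. ∎

### A.2 Addressing and Insulation

**Lemma 3 (Addressing).** *Let $X$ have $k=2^d$ letters, with $d\ge2$, length at most $N$, and cost at most $\kappa\le1$. Let $Y$ have $n$ internal letters, $r$ external letters, and overlap at most $\delta$, where $d^2r\delta^2\le\kappa/N$. Then there is an inverter with $n$ internal letters, $5dr$ external letters, overlap at most $\delta$, length at most $16kdNN_Y$, and cost at most $16kd\kappa\kappa_Y$.*

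*Proof of Lemma 3.*

*Step 1: make the letters of $X$ orthogonal.* Apply Lemma 1 in the space $H$ of $X$, with $s_b=\sin(\pi/4k)$. For $x\in H$, let $p=P_{U_b}x$. The vector $x-p$ is orthogonal to both $S_b$ and $H^\perp$. On the plane spanned by $p$ and $K_bp$, these two subspaces act as mirrors at angle $\pi/4k$. Thus $4k$ alternating reflections map $x$ to $R_{U_b}x$, each at cost at most $\|p\|^2$.

We obtain an inverter $X'$ of length at most $4kN$ and cost at most $4k\kappa$. Its letters are $H^\perp$ and the mutually orthogonal spaces $S_b$, which we index by $b\in\{0,1\}^d$.

*Step 2: split each external letter of $Y$ into $d$ switches.* Let $Y$ have space $K$ and port $f$. In the sum-zero subspace $E$ of $\mathbb R^{d+1}$, take the basis $\rho_i=(\mathbf e_i-\mathbf e_{i+1})/\sqrt2$ and its dual basis $\rho_i^*$. The vector $\rho=\sum_i\rho_i$ has norm one. Moreover, $\langle\rho_i^*,\rho\rangle=1$ and $\|\rho_i^*\|^2=2i(d+1-i)/(d+1)\le d$.

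For every external letter $C$, adjoin a new orthogonal summand $C\otimes(E\cap\rho^\perp)$ to $K$, and identify $C$ with $C\otimes\rho$. Put $C^i=C\otimes\rho_i$. Reflections in the $\rho_i$ are adjacent transpositions, so

$$
R_C=R_{C^1}\cdots R_{C^{d-1}}R_{C^d}R_{C^{d-1}}\cdots R_{C^1}. \tag{2}
$$

Starting from $y\in K$, each step of (2) costs at most $\|P_Cy\|^2$.

Let $\varepsilon^2=\kappa/N$ and $g_i=\bigoplus_CP_Cf\otimes(\rho_i^*-\rho)$. Then $\sum_i\|g_i\|^2\le d^2r\delta^2\le\varepsilon^2$. Hence the $d\times d$ matrix

$$
\varepsilon^2I+\varepsilon^2(1-\varepsilon^2)\mathbf 1\mathbf 1^\top-(1-\varepsilon^2)^2\big(\langle g_i,g_j\rangle\big)_{ij}
$$

is positive semidefinite. Realize it as the Gram matrix of vectors $h_i$ in one more orthogonal summand, and call the resulting space $\widehat K$. Define

$$
f_i=(1-\varepsilon^2)(f+g_i)+h_i\quad(i\le d),\qquad f_{d+1}=f .
$$

These are unit vectors with all pairwise inner products equal to $1-\varepsilon^2$. They are orthogonal to every internal letter of $Y$. For $i\le d$, the projection of $f_i$ onto $C\otimes E$ is $(1-\varepsilon^2)P_Cf\otimes\rho_i^*$. Therefore

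$$
f_i\perp C^j\ \ (j\ne i),\qquad \|P_{C^i}f_i\|\le\delta\qquad(i\le d). \tag{3}
$$

*Step 3: select a letter by its address.* In the space of $X'$, enlarge each $S_b$ to $S_b\otimes\widehat K$, identifying $S_b$ with $S_b\otimes f_1$. For $i\le d$ and $\nu\in\{0,1\}$, define

$$
T_{i,\nu}=\bigoplus_{b:\,b_i=\nu}S_b\otimes\operatorname{span}(f_i-f_{i+1}),\qquad C_{i,\nu}=\bigoplus_{b:\,b_i=\nu}S_b\otimes C^i .
$$

An internal letter $D$ becomes $\bigoplus_bS_b\otimes D$. Let the current state have component $x_b$ in $S_b$. We execute $R_{S_c}$ in three stages.

1. Reflect in $T_{1,c_1},\dots,T_{d,c_d}$, in this order. Reflection along $f_i-f_{i+1}$ swaps these two vectors and fixes the other $f_j$. So $x_c\otimes f_1$ moves to $x_c\otimes f$. For $b\ne c$, the component $x_b\otimes f_1$ moves to $x_b\otimes f_i$, where $i$ is the first position with $b_i\ne c_i$. Each step costs at most $\varepsilon^2/2$.
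2. Run the word of $Y$, replacing each external letter by the word (2) in the letters $C_{i,c_i}$. This negates block $c$. A block $b\neq c$ resting at $f_i$ is never acted on by $C^i$. By (3), it neither moves nor contributes to the cost. This stage costs at most $2d\kappa_Y\|x_c\|^2$.
3. Undo stage 1.

*Step 4: substitute and count.* Execute the reflections in $H^\perp$ and in the $2d$ spaces $T_{i,\nu}$ by substituting $Y$, with separate auxiliary spaces. There are now $2dr+(2d+1)r\le5dr$ external letters. Their overlaps are at most $\delta$, by (3) and the substitution rule.

Merge all copies of each internal letter $D$ into their orthogonal sum. This changes neither the trajectory nor the cost, for two reasons. First, the state has no component in an auxiliary space except during that substitution. Second, during a substitution its component in block $b$ lies in $S_b\otimes\operatorname{span}(f_1,\dots,f_{d+1})$, which is orthogonal to $S_b\otimes D$. The merged letters are orthogonal to the port.

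Each step of $X'$ takes at most $4dN_Y$ steps. The total cost is at most

$$
\kappa_Y\big(2d\cdot4k\kappa+4kN\cdot d\varepsilon^2\big)=12kd\kappa\kappa_Y. \qquad ∎
$$

Addressing multiplies the number of external letters. The next lemma makes them internal.

**Lemma 4 (Insulation).** *Let $Y$ and $W$ each have $n$ internal letters. Let $Y$ have $r$ external letters and overlap at most $\delta$, and let $W$ have $r'$ external letters. For an integer $j\ge2$, put $\varepsilon=2\sqrt r\,\delta/j$. Then there is an inverter with $n+r$ internal letters, $r'+1$ external letters, overlap at most $\varepsilon$, length at most $2jN_Y+2N_W$, and cost at most $2j\kappa_Y+\varepsilon^2\kappa_W$.*

*Proof of Lemma 4.* Let $Y$ have space $K$ and port $f$, and let $\gamma=\pi/2j$. Adjoin to $K$ the orthogonal sum $Z=\bigoplus_CJ_C(C)$ of isometric copies of its external letters. Define

$$
\widetilde C=\{\sin\gamma\;v-\cos\gamma\;J_Cv:\ v\in C\}.
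$$

By the two-mirror rule, $2j$ alternating reflections in $\widetilde C$ and $Z$ map any $x\in K$ to $R_Cx$. Each costs at most $\|P_Cx\|^2$.

Let $z=\tan\gamma\sum_CJ_CP_Cf$, so that $\|z\|\le\varepsilon$. The new port $\hat e=(f+z)/\|f+z\|$ is orthogonal to every $\widetilde C$ and to the old internal letters. Its projection onto $Z$ has norm at most $\varepsilon$.

Reflection in the line $U=\operatorname{span}(\hat e-f)$ swaps $\hat e$ and $f$, at cost at most $\varepsilon^2/4$. Execute this reflection by substituting $W$, then run the simulation of $Y$, and then execute the reflection again. The state passes through $\hat e,f,-f,-\hat e$.

The external letters are $Z$ and those of $W$, and all have overlap at most $\varepsilon$. The old internal letters of $Y$ are orthogonal to $f$, to $z$, and to the auxiliary space of $W$. The internal letters of $W$ lie in that auxiliary space. We can therefore merge the two lists in pairs without changing the trajectory or the cost. Together with the $\widetilde C$, this gives $n+r$ internal letters. ∎

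### A.3 Proof of Proposition 1

**Lemma 5 (Halving).** *Let $k=2^d$ be sufficiently large, and put $h_*=\lfloor k/(30d^2)\rfloor$. Suppose that $X$ has $k$ letters, length at most $N$, and cost at most $1/G$, where $2k^3\le G\le N$. Then some inverter has $k/2$ letters, length at most $5N^2(k^3N)^{h_*}$, and cost at most $5N^2(2k^3/G)^{h_*}$.*

*Proof of Lemma 5.* Set

$$
\delta=N^{-2},\qquad\Lambda=5N^2,\qquad T=k^3N,\qquad g=\lfloor G/k^3\rfloor\ge2 .
$$

For $h\le h_*$, we construct $Y_h$ with $12d^2h$ internal letters, $2d$ external letters, overlap at most $\delta$, length at most $\Lambda T^h$, and cost at most $\Lambda g^{-h}$. Then $Y_{h_*}$ proves the lemma.

For $Y_0$, take two mirrors in a plane at angle $\pi/2j$, where $j=\lceil2N^2\rceil$, with one of them orthogonal to the port. Now suppose that $Y_0,\dots,Y_h$ exist.

We first build helpers. For $q\in\{2,4,8,\dots\}$, let $\nu$ be the least nonnegative integer with $2^\nu q\ge h$. We claim that there is $W_q$ with $\nu+1$ external letters, $12d^2h+2d\nu$ internal letters, and

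$$
N_{W_q}\le4^\nu\Lambda T^h,\qquad \kappa_{W_q}\le4^\nu\Lambda g^{q-h}.
$$

If $\nu=0$, a single reflection of a line suffices. Otherwise, apply Lemma 4 to $Y_{h-q/2}$ and $W_{2q}$ with $j=g^{q/2}$. Here $\varepsilon\le1/j$ and $g\le T$. The length is thus at most $(2+2\cdot4^{\nu-1})\Lambda T^h$, and the cost is at most $(2+4^{\nu-1})\Lambda g^{q-h}$. This proves the claim by induction on $\nu$. For $q=2$ we have $\nu\le d-1$, so $4^\nu\le k^2$.

Next apply Lemma 3 to $X$ and $Y_h$. Its hypothesis $2d^3N^{-4}\le1/(GN)$ holds, and the result has $10d^2$ external letters. Apply Lemma 4 to this result and $W_2$, with $j=k$. Then $\varepsilon\le\delta$ for large $k$.

The new inverter $Y_{h+1}$ has at most $d+1$ external letters and $12d^2h+2d^2+10d^2$ internal letters. For large $k$, using $g\le G\le N$,

$$
N_{Y_{h+1}}\le(32k^2dN+2k^2)\Lambda T^h\le\Lambda T^{h+1},
$$

$$
\kappa_{Y_{h+1}}\le\Big(\frac{32k^2d}{G}+\frac{k^2g^2}{N^4}\Big)\Lambda g^{-h}\le\Lambda g^{-h-1}. \qquad ∎
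$$

*Proof of Proposition 1.* Call an inverter $(M,\chi)$-good if its length is at most $M^{1+\chi}$ and its cost is at most $M^{-1+\chi}$. Lemma 2 gives a $(2^\ell,O(\log\ell/\ell))$-good inverter. Its number of letters can be padded to a power of two of size $O(\ell^2)$.

If $\chi\le1/2$ and $\sqrt M\ge2k^3$, then Lemma 5 halves $k$ and replaces $(M,\chi)$ by

$$
\Big(M^{h_*},\ \chi+\frac{\log(2k^3)}{\log M}+\frac4{h_*}\Big).
$$

Repeat until the number of letters equals a prescribed large power of two $k_*$. Since $M\ge2^\ell$ throughout, the middle terms sum to $O(\log^2\ell/\ell)$. The last terms sum to

$$
\sum_{i\ge1}O\Big(\frac{\log^2(2^ik_*)}{2^ik_*}\Big)=O\Big(\frac{\log^2k_*}{k_*}\Big).
$$

For large $k_*$ and all sufficiently large $\ell$, both hypotheses therefore hold at every stage, and finally $\chi=O(\log^2k_*/k_*)$. With $N=\lfloor M^{1+\chi}\rfloor$, the cost is at most $N^{-1+2\chi}$. Let $\ell\to\infty$, and for general $k$ round down to a power of two. ∎

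We take $k_0$ large enough that these costs are at most $N^{-1/2}$.

## Appendix B: Bounds on the Displacement

### B.1 Lower Bound

**Lemma 6.** *Suppose that an inverter has $k$ letters, port $e$, length at most $N$, and cost at most $\kappa$. For some $\theta\in[1-2\kappa,1]$, the following hold.*

*(a) A product of at most $N+2$ factors $I-P_U$, using $k+1$ subspaces, equals $-\theta ee^\top$.*

*(b) For fixed $k$ and large $N$, in a larger space, a product $W$ of $N^{O(1)}$ such factors satisfies $\|W+\theta ee^\top\|\le\kappa$. Each subspace used is either one fixed subspace or a member of one chain $Z_1\subset\dots\subset Z_{k+1}$.*

*Proof of Lemma 6.* (a) Let $x_t$ be the trajectory of the inverter. Put $y_0=e$ and $y_t=(I-P_{U_t})y_{t-1}$. Then

$$
\langle y_t,x_t\rangle=\langle y_{t-1},x_{t-1}\rangle-\langle P_{U_t}y_{t-1},P_{U_t}x_{t-1}\rangle .
$$

Let $y$ be the last vector, $\theta=-\langle y,e\rangle$, and $D=\sum_t\|P_{U_t}y_{t-1}\|^2=1-\|y\|^2$. Summation gives $1-\theta\le\sqrt{D\kappa}$. Also $D\le1-\theta^2\le2(1-\theta)$, so $1-\theta\le2\kappa$. Add the projection onto $\mathbb Re$ at both ends of the product.

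(b) Let $\xi=N^{-3}$. Apply Lemma 1 to the $k+1$ subspaces $U_b\subset H$ from (a), with $s_b^2=\xi^{2(k+2-b)}$. Put $Z_b=S_1\oplus\dots\oplus S_b$. On $H$,

$$
P_H(I-P_{Z_b})=I-\sum_{c\le b}s_c^2P_{U_c}.
$$

Raise this contraction to the power $\lceil s_b^{-2}\log(1/\xi)\rceil$. The terms with $c<b$ change the result by $O(\xi^2\log(1/\xi))$, so it is within $O(\xi)$ of $I-P_{U_b}$. Substitute these powers in (a), and begin with $P_H=I-P_{H^\perp}$. The total error is $O(N\xi)\le1/N\le\kappa$. ∎

### B.2 Upper Bound

Let $0\preceq B_1,\dots,B_k\preceq I$. A *path* is a sequence

$$
v_t=v_{t-1}-\omega_tB_{i_t}z_t,\qquad 0\le\omega_t\le1,
$$

where the vectors $z_t$ are arbitrary. Step $t$ has *energy*

$$
E_t=\omega_t\big(\langle B_{i_t}z_t,z_t\rangle+\langle B_{i_t}v_{t-1},v_{t-1}\rangle\big).
$$

For every vector $u$, Cauchy–Schwarz gives

$$
\langle v_t-v_{t-1},u\rangle^2\le E_t\,\omega_t\langle B_{i_t}u,u\rangle . \tag{4}
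$$

**Lemma 7.** *Every path of $N$ steps satisfies $\|v_N-v_0\|^2\le C_kN^{(k-1)/(k+1)}\sum_tE_t$, where $C_k$ depends only on $k$.*

*Proof of Lemma 7.* Split a path into consecutive segments. Call some of them regular, with endpoints $p,q$, and call the others exceptional, with displacements $J$. In any orthonormal basis,

$$
\|v_N-v_0\|\le2\Big(\sum_{\rm regular}\sum_l(|p_l|+|q_l|)\,|q_l-p_l|\Big)^{1/2}+\sum_{\rm exceptional}\|J\|. \tag{5}
$$

To see this in one dimension, let $\phi(0)=0$ and $\phi'(x)=\min(|x|/s,1)$ for $s>0$. This function is $1$-Lipschitz and differs from the identity by at most $s/2$. It also satisfies $|\phi(q)-\phi(p)|\le(|p|+|q|)|q-p|/s$. Telescope $\phi$ along the segments and optimize $s$. Minkowski's inequality then combines the coordinates.

For $k=1$, use an eigenbasis of $B_1$ and make every step a regular segment. Changing the signs of coordinates preserves the quadratic form of $B_1$. So (4) bounds the inner sum in (5) by $3E_t$.

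Now assume the result for $k-1$ matrices, with exponent $\beta=(k-2)/k$. Cut the path greedily into blocks, ending a block as soon as every index has received total weight at least $1$. The last block may be incomplete. Below, $C$ depends only on $k$.

*Diameter of a block.* Consider a block with $n$ steps and total energy $E$. Some index $i$ has total weight at most $2$ in it, so its steps have total length at most $\sqrt{2E}$ by (4).

Define a comparison path $y$ from the same starting point. It stays still at the steps of index $i$, and otherwise $y_t=(I-\omega_tB_{i_t})y_{t-1}$. Put $u_t=y_t-v_t$ and $r_t=v_{t-1}-z_t$. At a step of another index, with $B=B_{i_t}$, we have $u_t=u_{t-1}-\omega_tB(u_{t-1}+r_t)$. Since $\omega_t^2B^2\preceq\omega_tB$,

$$
\|u_t\|^2\le\|u_{t-1}\|^2-\omega_t\langle Bu_{t-1},u_{t-1}\rangle+\omega_t\langle Br_t,r_t\rangle .
$$

Let $M=\max_t\|u_t\|$. Summation shows that both $M^2$ and $\sum_{i_t\ne i}\omega_t\langle B_{i_t}u_{t-1},u_{t-1}\rangle$ are at most $2E+2M\sqrt{2E}$. Hence both are $O(E)$. So $y$ is a path with $k-1$ matrices and energy $O(E)$. By induction, the block has squared diameter at most $Cn^\beta E$.

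*Combining the blocks.* In a complete block, each index $i$ has a point $v$ with $\langle B_iv,v\rangle\le E$. With $A=\sum_iB_i$, the diameter bound gives $\langle Ap,p\rangle,\langle Aq,q\rangle\le Cn^\beta E$ at the endpoints.

Declare the complete blocks with $n\le K$ regular, and use an eigenbasis of $A$. For such a block, (4) gives $\langle q-p,u\rangle^2\le KE\langle Au,u\rangle$ for every $u$. Take for $u$ suitable sign changes of $p$ and of $q$. The inner sum in (5) is then at most $CK^{(1+\beta)/2}E$.

The exceptional blocks satisfy $\sum n^\beta\le NK^{\beta-1}+K^\beta$. Thus (5) and Cauchy–Schwarz give

$$
\|v_N-v_0\|^2\le C\big(K^{(1+\beta)/2}+NK^{\beta-1}\big)\sum_tE_t .
$$

Choose $K=N^{2/(3-\beta)}$. The resulting exponent is $(1+\beta)/(3-\beta)=(k-1)/(k+1)$. ∎

### B.3 Proof of Theorem 1

A product of projections is a path with $\omega_t=1$ and $z_t=v_{t-1}$. Its energy is $2(\|v_0\|^2-\|v_N\|^2)$, so Lemma 7 gives the upper bound.

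The product in Lemma 6(a) moves $e$ by at least $1$ and loses at most $4\kappa$ of its squared norm. Proposition 1 therefore gives the lower bound for large $k$. Enlarging $C$ covers the remaining values.

For positivity at $k=3$, apply Lemma 6(b) with $k_0$ letters and $\kappa=N^{-1/2}$, and call its space $\mathcal H$. With $Z_0=\{0\}$, let

$$
T=I-\sum_b\zeta^{2b}(P_{Z_b}-P_{Z_{b-1}}).
$$

The power $\lceil\zeta^{-2b}\log(1/\zeta)\rceil$ of $T$ is within $O(\zeta)$ of $I-P_{Z_b}$. Also, $T$ is the compression to $\mathcal H$ of the orthogonal projection

$$
\Pi=\begin{pmatrix}T&\sqrt{T-T^2}\\ \sqrt{T-T^2}&I-T\end{pmatrix}
$$

on $\mathcal H\oplus\mathcal H$. Take $\zeta$ to be a sufficiently small fixed power of $1/N$. A word of length $N^{O(1)}$ in $P_H$, $P_{\mathcal H}$ and $\Pi$ then maps $e$ to within $2\kappa$ of $-\theta e$. It loses at most $8N^{-1/2}$ of the squared norm, so $\beta_3>0$. ∎

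## Appendix C: Convergence and Divergence Proofs

Translate so that $w^*=0$.

### C.1 Proof of Theorem 2

Let $\mathsf Q=Q_{\max}/Q_{\min}$. For round $j$ of client $i$, we have $\Delta_j=M_jx_j$, where $M_j=I-(I-\eta H_i)^{Q_j}$. Put $B_i=I-(I-\eta H_i)^{Q_{\max}}$. These matrices commute, and

$$
\eta H_i\preceq M_j\preceq B_i\preceq I,\qquad B_i\preceq\mathsf QM_j .
$$

So $\Delta_j=B_iz_j$ for a vector $z_j$ with $\langle B_iz_j,z_j\rangle\le\langle\Delta_j,x_j\rangle$.

Apply the updates of each aggregation one at a time, respecting each client's order, and number them accordingly. This gives a path $v_0,v_1,\dots$ that contains all the $w_t$. Define

$$
d_j=\omega_j\langle\Delta_j,x_j\rangle,\qquad o_j=\omega_j\|v_{j-1}-x_j\|^2 .
$$

The energy of step $j$ satisfies $E_j\le3\mathsf Qd_j+2o_j$.

Let $\mathcal I_j$ be the set of steps between $x_j$ and $v_{j-1}$. By Assumption 3, it has at most $2m(\tau_j+1)$ elements, and at most one of them belongs to client $i(j)$. Apply Lemma 7 with $k=m-1$ on each side of that step, and bound the step itself by (4). Since $a\ge1-2/m$, this gives

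$$
o_j\le C\alpha p_{i(j)}\sum_{l\in\mathcal I_j}E_l,
$$

where $C$ depends only on $m$.

Each step lies in at most two of the sets $\mathcal I_j$ of any one client. Writing $D_n=\sum_{j\le n}d_j$ and $V_n=\sum_{j\le n}o_j$, we obtain

$$
V_n\le2C\alpha\,(3\mathsf QD_n+2V_n).
$$

For sufficiently small $\alpha_m$, it follows that $V_n\le D_n/8$.

Since $\omega_j\|\Delta_j\|^2\le d_j$,

$$
\|v_j\|^2-\|v_{j-1}\|^2\le-d_j+2\sqrt{d_jo_j}\le-\tfrac12d_j+2o_j . \tag{6}
$$

Summing gives $\|v_n\|^2+D_n/4\le\|v_0\|^2$. Both stated bounds follow, because $d_j\ge2\eta\omega_jF_{i(j)}(x_j)$.

Suppose that the staleness is bounded. Then the weights are bounded below, so $F_{i(j)}(x_j)\to0$, and the step lengths tend to zero. Every client always has a pending round that started boundedly many aggregations earlier. Hence every limit point of $w_t$ minimizes every $F_i$. Applying (6) with such a limit point as the origin shows that the distance to it converges, so this distance tends to zero. ∎

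### C.2 Proof of Theorem 3

Constants here may depend on the fixed parameters of the theorem, but not on $N$.

**The losses.** One client is the straggler, and the other $m-1$ are called fast. For large $m$, take the word $W$ of Lemma 6(a), using Proposition 1 with $k=m-2$. For any $m\ge3$, we may instead take the word of Lemma 6(b), with $k=k_0$.

In the first case, each fast client owns one subspace. In the second, one fast client owns the fixed subspace and another owns the chain. Any unused client has zero loss and contributes one identity factor to the word. Let $\kappa$ be the cost bound from Proposition 1, let $N'$ be the length of the word, and put $\xi=\kappa^2/N'$.

Choose $0<c\le L$ with $\alpha Q_{\max}\eta c\le1/100$. The straggler has Hessian $c\,ee^\top$. A fast client owning $Z_1\subset\dots\subset Z_q$, possibly with $q=1$, has Hessian

$$
c\sum_{b=1}^q\xi^{2(b-1)}(P_{Z_b}-P_{Z_{b-1}}).
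$$

A round of staleness zero multiplies an eigencomponent with eigenvalue $c\mu$ by a number in $[1-\mu/100,\ 1-\alpha p_i\eta c\mu]$, whatever step count is assigned. Hence a *burst* of

$$
1+\Big\lceil\frac{\xi^{-2(b-1)}\log(1/\xi)}{\alpha p_i\eta c}\Big\rceil
$$

such rounds implements $I-P_{Z_b}$ with operator error $O(\xi)$. An update computed at the end of the burst has norm $O(\xi)$ times the norm of the model after the burst's first round.

During each straggler round after the first, the fast clients perform the bursts of $W$ in order. After a burst, the client's next round stalls until its next burst.

**The scheduler produces this order.** We use the following rules of FedCompass.

- A client with speed record $S$, assigned at time $t$, joins a group with expected arrival time $T_a$ only if $\lfloor(T_a-t)/S\rfloor\in[Q_{\min},Q_{\max}]$.
- Otherwise it creates a group, with some allowed step count $Q$, expected arrival $t+QS$, and deadline $t+\lambda QS$. If no group is expected in the future, then $Q=Q_{\max}$.
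- A group is aggregated when its last member arrives, or at its deadline.
- A client's first round has $Q_{\min}$ steps and is applied on arrival. A late update is applied at the next group aggregation, and its client restarts immediately.

Let $r=Q_{\min}/Q_{\max}$, and give the straggler the constant step time $1/Q_{\max}$. We arrange that it arrives at times $r,r+1,r+2,\dots$. Before each such time $A\ge r+1$, space the bursts evenly within the window $[A-r/4,\ A-r/4+r^2/16]$. The first round of each fast client stalls until its first burst.

During bursts, use a step time $s$ so small that each burst, together with the deadline of the following stalled round, ends within half the spacing. We check that no client ever joins a group.

- The groups of stalled clients are overdue.
- If a fast client's last round began before the current window, then $S\ge1/(2Q_{\max})$. Its quotient for the straggler's group is at most $Q_{\min}/2$.
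- If that round began within the window, then $S\le r^2/(16Q_{\min})$. The quotient is at least $2Q_{\max}$.
- A client's own finished group is due or overdue, except after the first quick round following a stall. In that case its quotient exceeds $Q_{\max}+1$ if $s$ is small enough.

All groups are therefore singletons, and the straggler receives $Q_{\max}$ steps in every round after its first. All quick rounds have staleness zero. Each stalled update is applied by the end of the first quick round of its owner's next burst, with no aggregation between its arrival and its application.

Step times are bounded above and away from zero, and the staleness is bounded. The straggler's staleness $\tau$ is $O(N\log N)$ in the first case and $N^{O(1)}$ in the second.

**Growth.** In a round after its first, a straggler that reads $w$ adds $-\beta\langle w,e\rangle e$ to the model, where $\beta\ge\alpha p_i\eta c(\tau+1)^{-a}$.

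In the first case, $\kappa=N^{-1+O(\log^2m/m)}$. In the second, $\kappa\le N^{-1/2}$. So there is $\bar a_m$ as stated such that, for each $a<\bar a_m$, a sufficiently large $N$ gives $\beta\ge10\kappa$.

Start from $w_0=e$. Let $w^{(n)}$ be the model after the straggler's $n$-th update, and let $\rho_n=|\langle w^{(n)},e\rangle|$. Let $\pi_n$ be the sum of the norms of the weighted fast updates pending at that moment. Initially, $\rho_1\ge0.99$ and $\pi_1\le1/100$.

Suppose that $\|w^{(n)}\|\le2\rho_n$ and $\pi_n\le\rho_n/10$. Quick rounds are contractions. By induction over the bursts, the model norm stays below $3\rho_n$ until the straggler returns, and every new stalled update has norm $O(\xi)\rho_n$. Since $N'\xi=\kappa^2$ and $\|W+\theta ee^\top\|\le\kappa$,

$$
\big\|w^{(n+1)}+(\theta+\beta)\langle w^{(n)},e\rangle e\big\|\le\pi_n+\big(2\kappa+O(\kappa^2)\big)\rho_n .
$$

Every fast client performs a burst in this period, so $\pi_{n+1}=O(\kappa^2)\rho_n$. For large $N$, both hypotheses are preserved, and $\pi_n\le\kappa\rho_n$ for all $n\ge2$. Using $\theta\ge1-2\kappa$, we conclude that

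$$
\rho_{n+1}\ge(1+\beta-6\kappa)\rho_n\ge(1+4\kappa)\rho_n\qquad(n\ge2).
$$

Each period contains boundedly many aggregations, so $\limsup_t\|w_t\|^{1/t}>1$. ∎
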